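# Unbiased Estimating Equation on Bregman Divergence with Offset and Its Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust estimation under an $f$-separable Bregman distortion measure generally needs a bias correction term. Among one-dimensional exponential families, the known exceptions are the Gaussian, gamma, and inverse Gaussian families. We allow a nonnegative offset, drawn once for each observation without knowledge of the parameter, to be added to the divergence, and ask when one offset removes the correction for all functions $f$. In one dimension the answer is complete. Such an offset exists if and only if the cumulant function is operator convex, that is, if and only if the divergence is a mixture of inverse divergences and the squared distance in the natural parameter. The offset is explicit, and twice the shifted divergence is exactly chi-square with four degrees of freedom. The number four is optimal. For the $\beta$-divergence, the condition is $\beta\le 1/2$ or $\beta\ge2$. In higher dimensions, operator convexity along lines is always necessary, and we obtain a necessary and sufficient condition under a uniform smoothness assumption.

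## I. Introduction

Many robust estimators reduce the weight of observations that fit the model poorly. Weighting usually biases the estimating equation, and an integral over the model must be subtracted to restore consistency. Such integrals occur for the density power divergence [1] and the $\gamma$-divergence [2], and they rarely have a closed form.

Kobayashi and Watanabe studied the losses $f(d_\phi(x,\theta))$ obtained by combining the $f$-separable distortion [3] with a Bregman divergence. They showed that the correction vanishes, for every $f$ satisfying an integrability condition, under the Gaussian and gamma families [4] and under the inverse Gaussian family [5]. They left open which combinations have this property. For smooth one-dimensional exponential families, a theorem of testing theory shows that there are no further examples (Section II-C). Compound Poisson models and almost all $\beta$-divergences are therefore excluded.

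However, the divergence is only one normalization of the negative log-likelihood. Adding a term that does not involve the parameter leaves likelihood inference unchanged, but it changes the weights $f'$. We determine what this freedom can achieve. It enlarges the three families to an infinite-dimensional class, and the inverse divergence of [5] is the building block of that class. Theorem 1 gives a necessary condition in every dimension. Theorem 2 shows that it is sufficient in dimension one, with no regularity assumption. Theorem 3 gives the multi-dimensional criterion for uniformly smooth families. The same theorems decide when a choice of reference measure can eliminate the integrals in [1], [2].

## II. $f$-separable Bregman distortion measures with offset

### A. Problem setting and loss function

Let $\mu$ be a measure on $\mathbb R^d$ that is not concentrated on a hyperplane, and put $\kappa(\xi)=\log\int e^{\langle\xi,x\rangle}\mu(dx)$. We assume that the interior $\Xi$ of $\{\kappa<\infty\}$ is nonempty. The model is the exponential family
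$$P_\theta(dx)=e^{\langle\xi,x\rangle-\kappa(\xi)}\mu(dx),\qquad \theta=\nabla\kappa(\xi)\in\Theta,\quad \xi\in\Xi. \tag{1}$$
Throughout, $\xi$ is the natural parameter corresponding to the mean $\theta$, and $V(\theta)=\nabla^2\kappa(\xi)$. With $\phi(x)=\sup_{\xi\in\Xi}\{\langle\xi,x\rangle-\kappa(\xi)\}$, the Bregman divergence of the model [6] is
$$d_\phi(x,\theta)=\phi(x)-\langle\xi,x\rangle+\kappa(\xi). \tag{2}$$

An *offset* is a random variable $U\in\mathbb R_+=[0,\infty)$ whose conditional law $R(du|x)$ given $X=x$ does not depend on $\theta$. Deterministic functions of $X$, including $U=0$, are allowed. We write
$$D_\theta=d_\phi(X,\theta)+U.$$
For data $x_1,\dots,x_n$, one draws $u_i\sim R(\cdot|x_i)$ once and minimizes
$$L(\theta)=\frac1n\sum_{i=1}^n f\big(d_\phi(x_i,\theta)+u_i\big), \tag{3}$$
where $f:\mathbb R_+\to\mathbb R$ is increasing. The requirement $U\ge0$ keeps the argument in the domain of $f$. For concave $f$, it also ensures that an outlier has weight at most $f'(d_\phi(x,\theta))$, its weight without the offset.

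### B. Conditions for unbiased estimating equation

The stationary points of (3) solve $\sum_i f'(d_\phi(x_i,\theta)+u_i)(x_i-\theta)=0$.

**Definition 1 (Unbiasing offset).** An offset is *unbiasing* if $\phi(X)<\infty$ almost surely and
$$\mathbb E_\theta\big[f'(D_\theta)(X-\theta)\big]=0 \tag{4}$$
for every $\theta\in\Theta$ and every increasing $f$ with bounded continuous derivative.

**Lemma 1.** Suppose that $\phi(X)<\infty$ almost surely. The following are equivalent.

1. The offset is unbiasing.
2. Equation (4) holds for all $\theta$ and all $f'(t)=e^{-\alpha t}$, $\alpha>0$.
3. $\mathbb E_\theta[X|D_\theta]=\theta$ for all $\theta$.
4. The law of $D_\theta$ under $P_\theta$ does not depend on $\theta$.

*Proof.* Clearly 3) ⇒ 1) ⇒ 2). Under 2), the finite vector measure $\mathbb E_\theta[X-\theta;\,D_\theta\in dt]$ has Laplace transform zero, which gives 3).

Put $\nu(dx,du)=e^{\phi(x)+u}R(du|x)\mu(dx)$. The law of $(X,U)$ is $e^{-D_\theta}\nu$. For $s>1$,
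$$\mathbb E_\theta\big[e^{-(s-1)D_\theta}\big]=\int e^{-sD_\theta}d\nu=e^{-s\kappa(\xi)}\int e^{s\langle\xi,x\rangle}e^{-s(\phi(x)+u)}d\nu. \tag{5}$$
The last integral is a Laplace transform that is finite on the open convex set $\Xi$, so we may differentiate under it. The gradient of (5) in $\xi$ is $s\,\mathbb E_\theta[e^{-(s-1)D_\theta}(X-\theta)]$. Hence 2) ⇔ 4). □

By 3), equation (4) then holds for every $f$ for which the expectation exists. The true parameter is also a global minimizer.

**Lemma 2.** For an unbiasing offset, $P_{\theta^*}(D_\theta\le t)\le P_{\theta^*}(D_{\theta^*}\le t)$ for all $\theta,\theta^*,t$. Thus $\theta^*$ minimizes $\mathbb E_{\theta^*}[f(D_\theta)]$ for every increasing $f$. It is the only minimizer if $f$ is strictly increasing and the minimum is finite.

*Proof.* The number $\nu\{D_\theta\le t\}=\mathbb E_\theta[e^{D_\theta};D_\theta\le t]$ is finite and independent of $\theta$. Among sets of this $\nu$-measure, the superlevel set $\{D_{\theta^*}\le t\}$ of the density $e^{-D_{\theta^*}}$ has the largest probability. This proves the inequality.

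If $f$ is strictly increasing and $\theta$ attains the finite minimum, then $D_\theta$ and $D_{\theta^*}$ have the same law under $P_{\theta^*}$. Therefore
$$\int e^{-D_\theta-D_{\theta^*}}d\nu=\int e^{-2D_{\theta^*}}d\nu=\int e^{-2D_\theta}d\nu.$$
It follows that $e^{-D_\theta}=e^{-D_{\theta^*}}$ almost everywhere, so $\theta=\theta^*$. □

Offsets can also be viewed as reference measures. Suppose that the model is realized on any sample space with sufficient statistic $X$, and has densities $p_\theta\le1$ with respect to some measure $\nu$. Then $-\log p_\theta=d_\phi(X,\theta)+U$ for an offset $U$. Conversely, the proof of Lemma 1 gives such a $\nu$ for every offset. Quantity (5) equals $\int p_\theta^s\,d\nu$, the integral in [1], [2]. Thus an unbiasing offset exists exactly when some realization with uniformly bounded densities makes all these integrals constant in $\theta$.

### C. Existing results

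Table I compares earlier results with ours. The choice $U=0$ is unbiasing for the Gaussian, gamma, and inverse Gaussian families [4], [5]; for the gamma case, see also [7].

When $U=0$ and $d=1$, condition 3) of Lemma 1 is the equation that makes the likelihood ratio test unbiased at every level. Bar-Lev, Bshouty, and Letac [8] proved that, among steep families with a twice continuously differentiable density, this occurs only for those three families, up to affine maps. The same three have exact renormalized saddlepoint approximations [9]. To our knowledge, the problem with an offset has not been studied.

**Table I.** Existence of an unbiasing offset in one dimension

| Model | Divergence | Unbiasing offset |
|---|---|---|
| Gaussian, gamma | Squared, Itakura–Saito | $U=0$ [4] |
| Inverse Gaussian | Inverse | $U=0$ [5] |
| Tweedie, $\beta\le1/2$ or $\beta\ge2$ | $\beta$-divergence | Exists [This paper] |
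| Tweedie, $1/2<\beta\le1$ | $\beta$-divergence | Does not exist [This paper] |
| Any family (1) | (2) | Exists iff $\kappa$ is operator convex [This paper] |

## III. Models and conditions under mixtures of inverse divergences

Define the centered cumulant function
$$k_\theta(\eta)=\kappa(\xi+\eta)-\kappa(\xi)-\langle\theta,\eta\rangle. \tag{6}$$
It equals $d_\phi(\theta,\theta')$, where $\theta'$ has natural parameter $\xi+\eta$.

### A. Necessary condition

**Definition 2 (Inverse mixture condition).** The model satisfies the *inverse mixture condition* if the following holds for every $\theta\in\Theta$ and $\omega\in\mathbb R^d\setminus\{0\}$. On the interval $I=\{w\in\mathbb R:\xi+w\omega\in\Xi\}$,
$$k_\theta(w\omega)=\int\frac{w^2}{1-\tau w}\,\rho(d\tau), \tag{7}$$
where $\rho$ is a finite positive measure on the compact set $K=\{\tau:1-\tau w>0\text{ for all }w\in I\}$.

Let $d_{\rm Inv}(x,\theta)=(x-\theta)^2/(\theta^2x)$ be the inverse divergence. The integrand in (7) is $\tau^{-2}d_{\rm Inv}(1-\tau w,1)$ for $\tau\ne0$, and the squared distance for $\tau=0$.

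There are two classical descriptions of (7). By the theorem of Kraus and Bendat–Sherman [10, Ch. V], it says that $w\mapsto\kappa(\xi+w\omega)$ is operator convex, meaning convex as a function of Hermitian matrices of any size with spectrum in $I$. It also says that $\langle\omega,X\rangle$ is infinitely divisible with a Lévy density that is completely monotone on each half-line [11], [12, Theorem 3.3].

**Theorem 1.** In any dimension, a model that has an unbiasing offset satisfies the inverse mixture condition.

*Proof.* Fix $\theta$ and $\omega$. Put $Y=\langle\omega,X-\theta\rangle$, $D=D_\theta$, $k(w)=k_\theta(w\omega)$, and $C(s)=\mathbb E_\theta[e^{-(s-1)D}]$. Moving the natural parameter to $\xi+w\omega$ multiplies the law by $e^{wY-k(w)}$ and replaces $D$ by $D-wY+k(w)$. Condition 4) of Lemma 1 therefore gives
$$\mathbb E_\theta\big[e^{swY-(s-1)D}\big]=C(s)\,e^{sk(w)},\qquad w\in I,\ \operatorname{Re}s\ge1. \tag{8}$$
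Appendix A shows, by varying the argument of the complex number $s$, that (8) and $D\ge0$ imply (7). □

Theorem 1 applies in particular to $U=0$, the setting of [4], [5]. If $\Xi=\mathbb R^d$, then $K=\{0\}$ on every line, so the only such model with an unbiasing offset is Gaussian. In particular, no model with bounded support has one.

### B. Characterization and construction in one dimension

**Theorem 2.** For $d=1$, the following are equivalent.

(a) The model has an unbiasing offset.

(b) It has an unbiasing offset such that, under every $P_\theta$,
$$2\big(d_\phi(X,\theta)+U\big)\sim\chi^2_4 .$$

(c) Representation (7) holds with $\omega=1$ at one point $\theta$; equivalently, $\kappa$ is operator convex on $\Xi$.

The equivalence fails if $4$ is replaced by any smaller positive number.

*Proof.* Clearly (b) ⇒ (a), and (a) ⇒ (c) is Theorem 1. Assume (c). After translating $x$ and $\xi$ and normalizing $\mu$, we may suppose that $\mu$ is a probability measure with mean zero and that $\kappa=k$ is given by (7). Formula (7) also defines $k$ off the real axis.

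*Step 1: conditional laws.* For $t>0$, put
$$H_t(z)=z+\int\frac{t\,\rho(d\tau)}{z-t\tau}=\frac{t+k(w)}{w},\qquad w=\frac tz. \tag{9}$$
By Lemma 3 in Appendix C, $H_t$ has a holomorphic right inverse $F_t$ from the upper half-plane $\mathbb C^+$ into itself. Near infinity, $F_t$ is the local inverse of $H_t(z)=z+O(1/z)$, and is real on the real axis. By Lemma 4, there is a compactly supported probability measure $\Pi_t$ with
$$\frac1{F_t(y)}=\int\frac{\Pi_t(dx)}{y-x}.$$

Write $[w^n]$ for the $n$-th Taylor coefficient at zero. Integrating over a large contour, substituting $y=H_t(z)$, and integrating by parts, we find
$$\int x^n\,\Pi_t(dx)=\frac1{2\pi i}\oint\frac{y^n\,dy}{F_t(y)}=\frac1{2\pi i}\oint\frac{H_t(z)^{n+1}}{(n+1)z^2}\,dz=\frac{[w^n](t+k(w))^{n+1}}{(n+1)\,t}. \tag{10}$$
These moments are continuous in $t$ and determine $\Pi_t$. Hence $t\mapsto\Pi_t$ is weakly continuous.

*Step 2: the joint law.* Let $(X,D)$ have the law $\Pi_t(dx)\,te^{-t}dt$. For $s>0$, the binomial expansion of (10) gives
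$$\mathbb E\big[(sX)^ne^{-(s-1)D}\big]=\frac{s^n}{n+1}\sum_{j}\binom{n+1}{j}\frac{(n+1-j)!}{s^{\,n+2-j}}\,[w^n]k(w)^j=\frac{n!}{s^2}\,[w^n]e^{sk(w)}.$$
The even moments justify both this integration and summation over $n$ for small $|w|$. Thus
$$\mathbb E\big[e^{swX-(s-1)D}\big]=s^{-2}e^{sk(w)} \tag{11}$$
near $w=0$, and by Lemma 5 for all $w\in\Xi$.

*Step 3: the offset.* Taking $s=1$ in (11) shows that $X\sim\mu$. Tilt the joint law by $e^{wX-k(w)}$, which leaves the conditional law of $D$ given $X$ unchanged. Under the tilted law, (11) says that
$$\mathbb E\big[e^{-(s-1)(D-wX+k(w))}\big]=s^{-2}.$$
Hence $D-wX+k(w)$ has density $te^{-t}$. In particular, it is nonnegative almost surely. All the tilted laws have the same null sets, so the supremum over rational $w\in\Xi$ gives $D\ge\phi(X)$. Therefore $U=D-\phi(X)$ is an offset, and (b) follows from Lemma 1.

*Step 4: optimality.* Take $k(w)=w^2/(1-w)$, the cumulant function of a centered compound Poisson variable with exponential jumps. Suppose that an unbiasing offset gives $2D_\theta\sim\chi^2_{2N}$. Then $C(s)=s^{-N}$ in (8). Comparing Taylor coefficients in $w$ and inverting the Laplace transform in $s$, we obtain for $m_n(t)=\mathbb E[Y^n|D=t]$ and almost every $t$
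$$m_2=\frac{2t}{N},\qquad m_3=\frac{6t^2}{N(N+1)},\qquad m_4=\frac{24t^3}{N(N+1)(N+2)}+\frac{12t^2}{N(N+1)}.$$
Letting $t\to\infty$ in $m_3^2\le m_2m_4$ gives $3(N+2)\le4(N+1)$. Thus $2N\ge4$. □

Step 1 uses Biane's analysis of the map (9) [13]. The measures $\Pi_t$ are dilations of a free convolution semigroup. Relations between such semigroups and classical laws with completely monotone Lévy densities are known [14], and Kuznetsov [15] proved an integral identity linking the two.

The offset can be computed from a single complex equation.

**Corollary 1.** Under (c), let $\zeta(x,u)$ be the root in $\mathbb C^+$ of
$$x\zeta-\kappa(\zeta)=\phi(x)+u.$$
There is at most one such root; put $\operatorname{Im}\zeta=0$ if there is none. The model has at most one atom $x_0$. Away from $x_0$, the pair $(X,U)$ constructed above has density
$$p(x,u|\theta)=\frac1\pi\operatorname{Im}\zeta(x,u)\,e^{-d_\phi(x,\theta)-u}. \tag{12}$$
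Given $X=x_0$, the variable $D_\theta+\log P_\theta(X=x_0)$ has density $te^{-t}$.

*Proof.* We keep the normalization of the preceding proof. By Lemma 3, $F_t$ is a homeomorphism from $\mathbb C^+\cup\mathbb R$ onto the closure of
$$\Omega_t=\Big\{z\in\mathbb C^+:\int t\,|z-t\tau|^{-2}\rho(d\tau)<1\Big\}.$$
Any $z\in\mathbb C^+$ with $H_t(z)=x\in\mathbb R$ lies in this closure, by the open mapping theorem, and so equals $F_t(x)$. By (9), the root $\zeta$ is therefore unique, and it is the conjugate of $t/F_t(x)$ with $t=\phi(x)+u$. Where $F_t(x)\ne0$, Lemma 4 gives $\Pi_t$ the density $\operatorname{Im}\zeta/(\pi t)$. This yields (12).

If $F_t(x)=0$, Fatou's lemma gives $m:=\int\tau^{-2}\rho(d\tau)\le t$. Then $iy\in\Omega_t$ for all $y>0$, and
$$x=\lim_{y\downarrow0}H_t(iy)=-\int\tau^{-1}\rho(d\tau)=:x_0.$$
For $t>m$, we have $\Pi_t\{x_0\}=\lim_{y\downarrow0}(H_t(iy)-x_0)/(iy)=1-m/t$. Hence $P(X=x_0,\,D\in dt)=(t-m)_+e^{-t}dt$, which proves the last assertion. □

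Integrating (12) in $u$ gives a steepest-descent formula for the density, of the kind used by Zolotarev [16] and Bondesson [11]. The curve traced by $\zeta(x,\cdot)$ corresponds to the spine studied in [12].

The $\beta$-divergence belongs to the Tweedie family with variance proportional to $\theta^{2-\beta}$, which exists for $\beta\le1$ and $\beta\ge2$ [17].

**Corollary 2.** For any value of the dispersion parameter, this family has an unbiasing offset if and only if $\beta\le1/2$ or $\beta\ge2$.

*Proof.* Put $\gamma=\beta/(\beta-1)$. Up to a positive factor, an affine term, and an affine change of variable, $\kappa$ is one of the following:

- $-y^\gamma$ on $y>0$, if $\beta<0$;
- $y^\gamma$ on $y>0$, if $0<\beta<1$ or $\beta>2$;
- $-\log y$, $e^y$, or $y^2$, if $\beta=0$, $1$, or $2$, respectively.

By [10, Ch. V], the functions $-\log y$, $y^2$, and $-y^\gamma$ with $0<\gamma<1$ are operator convex, and $e^y$ is not. The function $y^\gamma$ is operator convex exactly for $\gamma\in[-1,0]\cup[1,2]$. □

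For example, $\beta=1/2$ corresponds to $\kappa(\xi)=-c/\xi$ on $\xi<0$, with
$$d_\phi(x,\theta)=\sqrt{c/\theta}\,\big(\sqrt x-\sqrt\theta\big)^2.$$
For $x>0$, the offset has density proportional to $e^{-u}\sqrt{u(4\sqrt{cx}-u)}$ on $(0,4\sqrt{cx})$. For $x=0$, it has density $ue^{-u}$.

### C. Discussion

The description by Lévy densities shows that Theorem 2 covers the families generated by the Laplace, hyperbolic secant, and normal inverse Gaussian laws, and by all generalized gamma convolutions [11]. Corollary 1 excludes every model with two or more atoms, such as the Poisson and negative binomial families.

The cost in efficiency is the same for all models in Theorem 2. Equation (8) with $C(s)=s^{-2}$ gives $\mathbb E_\theta[(X-\theta)^2|D_\theta]=V(\theta)D_\theta/2$. The squared correlation between the estimating function and the score is therefore
$$\frac{\mathbb E[f'(D)D]^2}{2\,\mathbb E[f'(D)^2D]},\qquad 2D\sim\chi_4^2.$$
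For $f'(t)=e^{-\alpha t}$, this equals $(1+2\alpha)^3/(1+\alpha)^6$. Randomization can be avoided by averaging each term of (3) over $R(du|x_i)$, which does not change the expected loss.

The generating functions used in [5] also carry over. If $g\ge0$ and $0<\int_0^\infty t\,g(t)\,dt<\infty$, then $g(D_\theta)\nu$ can be normalized to a probability model. The conditional law of $X$ given $D_\theta$ is the same as before. Hence (4) holds for this model whenever
$$\int_0^\infty g(t)f'(t)\,t^{3/2}dt<\infty.$$
For nonnegative data, $\mathbb E[X|D_\theta]=\theta$ shows that the mean exists for every $g$, as was found in [5] for the inverse Gaussian type distribution.

## IV. Extension to multi-dimensional case

For a divergence that is a sum over coordinates, the answer follows from the preceding section.

**Corollary 3.** A product of $d$ one-dimensional families has an unbiasing offset if and only if every factor has an operator convex cumulant function. In that case one can arrange $2D_\theta\sim\chi^2_{4d}$.

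*Proof.* For necessity, apply Theorem 1 along the coordinate axes. For sufficiency, add conditionally independent offsets for the factors and use Lemma 1. □

In general, the inverse mixture condition alone is not sufficient when $d\ge2$. For example, let $X=(Y,Y^2)$, where $Y$ is Gaussian with unknown mean and variance. The condition holds, but $\phi(X)=\infty$. We therefore impose hypotheses of the type used in uniform local limit theorems.

**Assumption 1.** The family is steep, that is, $\Theta$ is the interior of the convex hull of the support of $\mu$. Moreover, there are $M,c,\delta>0$ such that $W=V(\theta)^{-1/2}(X-\theta)$ satisfies
$$\mathbb E_\theta|W|^3\le M,\qquad \big|\mathbb E_\theta e^{i\langle\eta,W\rangle}\big|\le(1+c|\eta|^2)^{-\delta} \tag{13}$$
for all $\theta\in\Theta$ and $\eta\in\mathbb R^d$.

Every family with log-concave densities satisfies this assumption. Such densities have exponential tails, so $\{\kappa<\infty\}$ is open and the family is steep. The standardized one-dimensional log-concave laws form a weakly compact class with bounded third moments, and their densities have uniformly bounded variation. The bound in (13) follows from Taylor's formula for small $|\eta|$, from bounded variation for large $|\eta|$, and from compactness in between.

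Put $\psi_\theta(\eta)=k_\theta(V(\theta)^{-1/2}\eta)$. Under the inverse mixture condition, (7) defines $\psi_\theta(w\eta)$ for real $\eta$ and nonreal $w$. By analytic continuation, $e^{\psi_\theta(i\eta)}$ is the characteristic function of $W$. Define
$$Q_\theta(s)=(2\pi s)^{-d/2}\int_{\mathbb R^d}\exp\{s\,\psi_\theta(i\eta/s)\}\,d\eta. \tag{14}$$
For real $s>d/(2\delta)$, this integral converges and is real. For integer $s$, it is the ratio of the density of a mean of $s$ observations to its saddlepoint approximation, evaluated at the point $\theta$.

**Theorem 3.** Under Assumption 1 with $\delta>d$, the following are equivalent.

(a) The model has an unbiasing offset.

(b) It has an unbiasing offset for which $D_\theta$ has a gamma distribution.

(c) The inverse mixture condition holds and $\inf_{\theta\in\Theta,\;s\ge1}Q_\theta(s)>0$.

The proof is given in Appendix B. Once observations are averaged in blocks of a fixed size, neither the restriction on $\delta$ nor the lower bound on $Q$ is needed.

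**Corollary 4.** Under Assumption 1, there is $n_0=n_0(d,M,c,\delta)$ such that the following are equivalent.

(a) For some $n$, the model of the mean of $n$ observations has an unbiasing offset.

(b) For every $n\ge n_0$, it has one with gamma distributed $D_\theta$.

(c) The function $\kappa$ is operator convex along every line.

*Proof.* The mean has cumulant function $n\kappa(\xi/n)$, so (c) does not depend on $n$. Thus (b) ⇒ (a) ⇒ (c) by Theorem 1.

Assume (c). The mean satisfies Assumption 1 with $c/n$ and $n\delta$ in place of $c$ and $\delta$, and with a finite third-moment bound. Its function (14) is $Q_\theta(ns)$. By (16) in Appendix B, Theorem 3 applies as soon as $n>d/\delta$ and $n\ge S$. □

As an example, consider a hyperbolic exponential family [18]. Here $\kappa(\xi)=-\alpha\log P(-\xi)$ for a hyperbolic polynomial $P$; see [19] for the positivity of the carrier. On each line,
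$$k_\theta(w\omega)=\alpha\sum_j\{-\log(1-\tau_jw)-\tau_jw\}$$
with real $\tau_j$, so (c) holds. The characteristic function of $W$ is bounded by $(1+|\eta|^2/\alpha)^{-\alpha/2}$, and its fourth cumulant in any unit direction is at most $6/\alpha$. The family is steep because $\kappa\to\infty$ at the boundary of $\Xi$. Hence Corollary 4 applies to every such family.

## V. Conclusion

We studied when a nonnegative offset removes the bias correction from all $f$-separable Bregman estimating equations of an exponential family. In one dimension, this is possible exactly when the divergence is a mixture of inverse divergences and the squared distance in the natural parameter. One explicit offset then serves every $f$ and gives an exact $\chi^2_4$ law.

In higher dimensions, the same condition along lines is always necessary. It is sufficient for product families, and for block means under Assumption 1. We do not know whether Assumption 1 can be removed from Corollary 4. For the narrower problem of classifying the multi-dimensional families with $U=0$, Theorem 1 gives only a necessary condition.

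## References

[1] A. Basu, I. R. Harris, N. L. Hjort, and M. C. Jones, "Robust and efficient estimation by minimising a density power divergence," *Biometrika*, vol. 85, pp. 549–559, 1998.

[2] H. Fujisawa and S. Eguchi, "Robust parameter estimation with a small bias against heavy contamination," *J. Multivariate Anal.*, vol. 99, pp. 2053–2081, 2008.

[3] Y. Shkel and S. Verdú, "A coding theorem for $f$-separable distortion measures," *Entropy*, vol. 20, no. 2, 2018.

[4] M. Kobayashi and K. Watanabe, "Unbiased estimation equation under $f$-separable Bregman distortion measures," arXiv:2010.12286.

[5] M. Kobayashi and K. Watanabe, "Unbiased estimating equation on inverse divergence and its conditions," arXiv:2404.16519.

[6] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh, "Clustering with Bregman divergences," *J. Mach. Learn. Res.*, vol. 6, pp. 1705–1749, 2005.

[7] A. M. Bianco, M. García Ben, and V. J. Yohai, "Robust estimation for linear regression with asymmetric errors," *Canad. J. Statist.*, vol. 33, pp. 511–528, 2005.

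[8] S. K. Bar-Lev, D. Bshouty, and G. Letac, "Normal, gamma and inverse-Gaussian are the only NEFs where the bilateral UMPU and GLR tests coincide," *Ann. Statist.*, vol. 30, pp. 1524–1534, 2002.

[9] H. E. Daniels, "Exact saddlepoint approximations," *Biometrika*, vol. 67, pp. 59–63, 1980.

[10] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[11] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer, 1992.

[12] M. Kwaśnicki, "Fluctuation theory for Lévy processes with completely monotone jumps," arXiv:1811.06617.

[13] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana Univ. Math. J.*, vol. 46, pp. 705–718, 1997.

[14] O. E. Barndorff-Nielsen and S. Thorbjørnsen, "A connection between free and classical infinite divisibility," *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, vol. 7, 2004.

[15] A. Kuznetsov, "On free regular and Bondesson convolution semigroups," arXiv:1810.07044.

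[16] V. M. Zolotarev, *One-Dimensional Stable Distributions*. Amer. Math. Soc., 1986.

[17] B. Jørgensen, *The Theory of Dispersion Models*. Chapman & Hall, 1997.

[18] M. Michałek, B. Sturmfels, C. Uhler, and P. Zwiernik, "Exponential varieties," arXiv:1412.6185.

[19] D. Wei, "Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity," arXiv:2609.31592.

[20] G. Pólya, "Über positive Darstellung von Polynomen," *Vierteljschr. Naturforsch. Ges. Zürich*, vol. 73, pp. 141–145, 1928.

[21] D. V. Widder, *The Laplace Transform*. Princeton Univ. Press, 1941.

[22] M. Capitaine, C. Donati-Martin, D. Féral, and M. Février, "Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices," arXiv:1006.3684.

[23] N. I. Akhiezer, *The Classical Moment Problem*. Oliver & Boyd, 1965.

## Appendix A. Detailed proof of Theorem 1

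Subtracting a constant from $D$ multiplies both sides of (8) by the same factor. We may therefore assume that $\operatorname{ess\,inf}D=0$. The function $C$ is holomorphic for $\operatorname{Re}s>1$ and continuous up to the boundary. It is bounded by one and positive on the real axis.

*Step 1: analytic continuation.* For $|\gamma|<\pi/2$, define the open convex set
$$S_\gamma=\{w\in\mathbb C:\operatorname{Re}w-\tan\gamma\,\operatorname{Im}w\in I\}\supset I.$$
Let $s=re^{i\gamma}$ with $\sigma=\operatorname{Re}s>1$. For $w\in S_\gamma$, the number $w_0=\operatorname{Re}(sw)/\sigma$ lies in $I$. By (8) at $(\sigma,w_0)$,
$$\mathbb E_\theta\big|e^{swY-(s-1)D}\big|=C(\sigma)e^{\sigma k(w_0)}. \tag{15}$$
Hence the left side of (8) is a holomorphic function $G_r(w)$ on $S_\gamma$.

For all but countably many $r$, we have $C(re^{i\gamma})\ne0$. For these $r$, the function $G_r'/(sG_r)$ is meromorphic on $S_\gamma$ and equals $k'$ on $I$. It is therefore independent of $r$. At a pole, its residue would be $j(r)/(re^{i\gamma})$, where $j(r)$ is a positive integer. This cannot be constant over uncountably many $r$, so there are no poles.

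Thus $k$ extends holomorphically to $S_\gamma$, and (8) holds there by the identity theorem. Any two sets $S_\gamma$ have a convex intersection containing $I$, so the extensions agree. Their union is $(\mathbb C\setminus\mathbb R)\cup I$.

*Step 2: a sign condition.* Fix $w\in\mathbb C^+$ and take $\gamma=\pi/2-\arg w$. Then $e^{i\gamma}w=i|w|$ and $w_0=0$. Put
$$\varepsilon=\operatorname{Re}\big(e^{i\gamma}k(w)\big)=-|w|\operatorname{Im}\frac{k(w)}w.$$
Equations (8) and (15) give $|C(s)|\le e^{-\varepsilon|s|}$ for $\arg s=\gamma$, $\operatorname{Re}s>1$. By conjugation, the same holds for $\arg s=-\gamma$.

Suppose that $\varepsilon>0$. The function $C(s)e^{\varepsilon s}$ is of exponential type on $\{\operatorname{Re}s\ge1,\ |\arg s|\le|\gamma|\}$ and is bounded on the boundary of this region. The opening angle is less than $\pi$, so the Phragmén–Lindelöf principle gives $C(r)=O(e^{-\varepsilon r})$ for real $r\to\infty$. If $\gamma=0$, this bound is immediate. It contradicts
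$$C(r)\ge e^{-(r-1)\varepsilon/2}P_\theta(D\le\varepsilon/2),$$
because the last probability is positive. Therefore $\operatorname{Im}(k(w)/w)\ge0$ on $\mathbb C^+$.

*Step 3: representation.* The function $G(z)=z\,k(1/z)$ is holomorphic on $\mathbb C\setminus K$ and real on $\mathbb R\setminus K$. By Step 2 and conjugation, $\operatorname{Im}G\le0$ on $\mathbb C^+$. Also, $zG(z)\to k''(0)/2$ as $z\to\infty$. Lemma 4 gives $G(z)=\int\rho(d\tau)/(z-\tau)$ for a finite positive measure $\rho$ on $K$. Since $k(w)=wG(1/w)$, this is (7). □

## Appendix B. Proof of Theorem 3

We first establish two facts under Assumption 1 and the inverse mixture condition.

*A uniform local limit.* For real $s$,
$$Q_\theta(s)=(2\pi)^{-d/2}\int\exp\{s\,\psi_\theta(iy/\sqrt s)\}\,dy.$$
The moment bound gives $\psi_\theta(i\eta)=-|\eta|^2/2+O(|\eta|^3)$ for $|\eta|\le1$, uniformly in $\theta$. The integrand is bounded by $(1+c|y|^2/s)^{-s\delta}$, which decreases in $s$ and is integrable for large $s$. By dominated convergence, $Q_\theta(s)\to1$ uniformly in $\theta$. For any $\delta>0$, there is thus $S=S(d,M,c,\delta)\ge1$ with
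$$Q_\theta(s)\ge\tfrac12\qquad(\theta\in\Theta,\ s\ge S). \tag{16}$$

*A density formula.* From now on $\delta>d$. Let $s\ge1$, and suppose that probability measures $P^{(s)}_\theta$ satisfy
$$\int e^{s\langle\eta,x-\theta\rangle}P_\theta^{(s)}(dx)=e^{sk_\theta(\eta)}\qquad(\xi+\eta\in\Xi).$$
For integer $s$, these are the laws of the sample mean. After the map $x\mapsto V(\theta)^{-1/2}(x-\theta)$, the characteristic function is $e^{s\psi_\theta(i\eta/s)}$, which is integrable. Hence $P^{(s)}_\theta$ has a continuous density. By Fourier inversion, its value at $\theta$ is
$$q_\theta(s)=(s/2\pi)^{d/2}\det V(\theta)^{-1/2}\,Q_\theta(s).$$
The measures $P^{(s)}_\theta$ are exponential tilts of one another. Comparing $P_\theta^{(s)}$ with $P_x^{(s)}$ at the point $x$, we obtain
$$\frac{dP^{(s)}_\theta}{dx}(x)=e^{-s\,d_\phi(x,\theta)}q_x(s),\qquad x\in\Theta. \tag{17}$$
In particular, $q_x(s)$ is continuous in $x$. For integer $s$, steepness implies that (17) integrates to one over $\Theta$.

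The implication (b) ⇒ (a) is trivial.

**Proof of (a) ⇒ (c).** The inverse mixture condition follows from Theorem 1. By (8), for each $s\ge1$ we may take
$$P_\theta^{(s)}(dx)=C(s)^{-1}\,\mathbb E_\theta\big[e^{-(s-1)D_\theta};\,X\in dx\big].$$
Comparison with (17) gives, for almost every $x\in\Theta$,
$$C(s)\,q_x(s)=q_x(1)\int e^{-(s-1)u}R(du|x).$$
For $1\le s\le S$, it follows that $C(s)q_x(s)\ge C(S)q_x(S)$ almost everywhere, and then everywhere by continuity. Since $C(s)\le1$, we get $Q_x(s)\ge C(S)/2$. Together with (16), this proves (c).

**Proof of (c) ⇒ (b).** We express $q_x(s)$, up to a power of $s$, as the Laplace transform of a signed function. We then make all these functions nonnegative by one convolution that does not depend on $x$. The second step is analogous to Pólya's positivity theorem for polynomials [20] and to the Post–Widder inversion formula [21].

*Step 1: a bound for complex $s$.* Let $\rho$ represent $w\mapsto\psi_x(w\eta)$ as in (7). Its moments are Taylor coefficients of this function, so $\rho$ depends weakly continuously on $(x,\eta)$. This ensures the measurability of the functions below. For $\sigma=\operatorname{Re}s>0$,
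$$s\,\psi_x(i\eta/s)=-\int\frac{\rho(d\tau)}{s-i\tau}.$$
Since $|s-i\tau|^2\le2(|s|^2+\tau^2)$,
$$\operatorname{Re}\big\{s\,\psi_x(i\eta/s)\big\}\le-\frac\sigma2\int\frac{\rho(d\tau)}{|s|^2+\tau^2}=\frac\sigma2\operatorname{Re}\psi_x(i\eta/|s|).$$

Fix $a\in(d/\delta,1)$. For $\sigma\ge a$, (13) and Bernoulli's inequality give
$$\big|e^{s\psi_x(i\eta/s)}\big|\le\Big(1+\frac{c|\eta|^2}{|s|^2}\Big)^{-\sigma\delta/2}\le\Big(1+\frac{c\sigma|\eta|^2}{a|s|^2}\Big)^{-a\delta/2}.$$
The right side is integrable because $a\delta>d$. Hence (14) is holomorphic for $\sigma>a$, and
$$|Q_x(s)|\le A\,(|s|/\sigma)^{d/2}, \tag{18}$$
where $A$ does not depend on $x$. By Cauchy's estimate, $Q_x'$ is bounded near $s=1$ uniformly in $x$. Condition (c) therefore provides $b\in(a,1)$ and $\varepsilon>0$ such that
$$Q_x(s)\ge\varepsilon\qquad(x\in\Theta,\ s\ge b). \tag{19}$$

*Step 2: Laplace inversion.* Put $m=d/2+2$ and
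$$h_x(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}e^{st}s^{-m}Q_x(s)\,ds.$$
By (18), $|s^{-m}Q_x(s)|\le A\sigma^{-d/2}|s|^{-2}$. The integral thus converges absolutely, is real, and is independent of $\sigma>a$. Moreover,
$$|h_x(t)|\le\tfrac A2\,e^{\sigma t}\sigma^{1-m}.$$
Letting $\sigma\to\infty$ shows that $h_x(t)=0$ for $t\le0$. For $t>0$, we take $\sigma=a+1/t$. This choice and Fourier inversion yield
$$|h_x(t)|\le2A\,t^{m-1}e^{at},\qquad\int_0^\infty e^{-st}h_x(t)\,dt=s^{-m}Q_x(s)\quad(s>a). \tag{20}$$

*Step 3: positivity.* For an integer $N\ge1$, define
$$j_x(t)=\int_0^t\frac{(t-u)^N}{N!}e^{b(t-u)}h_x(u)\,du=\frac{t^Ne^{bt}}{N!}\int_0^\infty\Big(1-\frac{ru}N\Big)_+^Ne^{-bu}h_x(u)\,du,$$
where $r=N/t$. We use the inequality
$$0\le e^{-y}-(1-y/N)_+^N\le y^2e^{-y}/N\qquad(y\ge0).$$
The upper bound is clear for $y\ge N$. For $y<N$, it follows from $e^y(1-y/N)^N\ge(1-y^2/N^2)^N\ge1-y^2/N$.

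Apply this with $y=ru$. By (19) and (20), the last integral in the formula for $j_x$ is at least
$$\frac{\varepsilon}{(b+r)^m}-\frac{2A\,\Gamma(m+2)\,r^2}{N(b-a+r)^{m+2}}\ \ge\ \frac1{(b+r)^m}\left\{\varepsilon-\frac{2A\,\Gamma(m+2)}N\Big(\frac b{b-a}\Big)^m\right\}.$$
Fix $N$ so large that the expression in braces is positive. Then $j_x(t)>0$ for all $x\in\Theta$ and $t>0$. For $s>b$, the Laplace transform of $j_x$ is
$$(s-b)^{-N-1}s^{-m}Q_x(s)=(2\pi)^{d/2}\det V(x)^{1/2}\,(s-b)^{-N-1}s^{-d-2}\,q_x(s).$$

*Step 4: the offset.* The sum of the unit mass at zero and the measure $be^{bt}dt$ on $\mathbb R_+$ has Laplace transform $s/(s-b)$. Convolve $j_x$ with this positive measure $d+2$ times, and multiply by a suitable positive factor. With $\ell=N+d+3$, we obtain $J_x\ge0$ such that
$$\int_0^\infty e^{-su}J_x(u)\,du=\Big(\frac{1-b}{s-b}\Big)^{\ell}q_x(s),\qquad s>b.$$
Thus $R(du|x)=e^{-u}J_x(u)\,du/q_x(1)$ is a probability kernel. By (17), for every integer $n\ge1$,
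$$\mathbb E_\theta\big[e^{-(n-1)D_\theta}\big]=\Big(\frac{1-b}{n-b}\Big)^{\ell}\int_\Theta e^{-n\,d_\phi(x,\theta)}q_x(n)\,dx=\Big(\frac{1-b}{n-b}\Big)^{\ell}.$$
These moments determine the law of the bounded variable $e^{-D_\theta}$. Hence, under every $P_\theta$, the variable $D_\theta$ is gamma distributed with shape $\ell$ and rate $1-b$. Lemma 1 completes the proof. □

## Appendix C. Lemmas

The following known results were used above.

**Lemma 3** (Biane [13]; see also [22, Proposition 2.1 and (2.3)]). Let $\Lambda$ be a nonzero finite positive measure on $\mathbb R$. Put
$$H(z)=z+\int\frac{\Lambda(dy)}{z-y},\qquad\Omega=\{z\in\mathbb C^+:\operatorname{Im}H(z)>0\}.$$
Then $H$ maps $\Omega$ conformally onto $\mathbb C^+$ and extends to a homeomorphism from $\overline\Omega$ onto $\mathbb C^+\cup\mathbb R$.

**Lemma 4** (Nevanlinna representation and Stieltjes inversion [23, Ch. 3]). Let $G$ be holomorphic on $\mathbb C^+$, with $\operatorname{Im}G\le0$ and $iyG(iy)\to m\in(0,\infty)$ as $y\to\infty$. Then $G(z)=\int\Lambda(dx)/(z-x)$ for a positive measure $\Lambda$ of mass $m$. On any open real interval to which $G$ extends continuously, $\Lambda$ has density $-\operatorname{Im}G/\pi$. The mass $\Lambda\{x\}$ is the nontangential limit of $(z-x)G(z)$ at $x$.

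**Lemma 5** (Landau; see [21, Ch. II, §5]). Suppose that the two-sided Laplace transform of a positive measure converges near zero and agrees there with a function that is real analytic on an open interval $I\ni0$. Then the transform converges and agrees with that function throughout $I$.
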